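# The empirical likelihood prior under minimal moment conditions and heavy tails

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The empirical likelihood (EL) prior is obtained by expanding an integrated Kullback-Leibler distance between the EL-based posterior and the prior. Vexler, Zou, and Hutson (2018) gave this expansion for a single smooth monotone estimating function with more than eight moments. We prove it with two moments, for vector parameters, for over-identified and discontinuous estimating functions, and for discontinuous priors. For the mean, we show that finite variance is also necessary. We then obtain the expansion beyond this boundary, throughout the domains of attraction of stable laws of index $\alpha\in(1,2]$. For $\alpha<2$, the coefficient $d/2$ of $\log n$ becomes $d(1-1/\alpha)$, and the EL prior is determined by a Poisson process. It depends on the balance of the tails as well as on their scale.

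*Keywords*: Empirical likelihood, Expected Kullback-Leibler distance, General estimating equations, Infinite variance, Reference prior, Stable law.

## 1 Introduction

A reference prior leaves as much information as possible to be supplied by the data (Bernardo 1979; Berger, Bernardo, and Sun 2009). The information is measured by the expected Kullback-Leibler (K-L) distance between the posterior and the prior. In regular parametric models this distance has an expansion whose constant term is maximized by Jeffreys prior (Clarke and Barron 1990, 1994).

When only estimating equations are specified, the EL (Owen 1988; Qin and Lawless 1994) can take the place of the likelihood in Bayes' formula (Lazar 2003). Normal approximations and expansions of such posteriors are given by Yang and He (2012), Vexler, Tao, and Hutson (2014), Zhong and Ghosh (2016), Sueishi (2024), and Ng, Yu, and Bondell (2025). Chib, Shin, and Simoni (2018) treat the exponentially tilted version. These results concern finite variances, and they hold in probability or almost surely. They do not control the expectations of logarithms that define the K-L criterion. For a mean with infinite variance, Peng (2004) constructed frequentist intervals by combining the EL with parametric models of the tails.

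Two papers address the EL reference prior itself. Clarke and Yuan (2010) proposed a prior of the determinant form in Corollary 1 below. Their criterion also uses the EL as the density of the data. Vexler, Zou, and Hutson (2018), hereafter VZH, identified gaps in that derivation. They defined the criterion through the sampling distribution and a truncated EL, and they expanded it for one smooth monotone equation under a moment of order greater than eight.

We have two aims: 1) to establish the expansion of VZH for general estimating equations under the optimal moment order; and 2) to find the expansion, and the EL prior, when the variance is infinite. To our knowledge, the second question has not been treated before.

Section 2 covers finite variances. Section 3 contains the general expansion and shows that the moment condition of Section 2 is sharp. Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

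## 2 Empirical Likelihood Prior

Let $\Theta\subset\mathbb R^d$ be open, and let $G(x,\xi)$, $\xi\in\Theta$, take values in $\mathbb R^r$, $r\ge d$. When the parameter equals $\theta$, the observations $X=(X_1,\dots,X_n)$ are independent with common law $P_\theta$, and $E_\theta G(X_1,\theta)=0$. The laws $P_\theta$ serve only to compute expectations; the posterior does not use them. All objects are assumed measurable in all their arguments, including $\theta$.

The log EL ratio is

$$lr(\xi)=\sup\Big\{\sum_{i=1}^n\log(np_i):\ p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_iG(X_i,\xi)=0\Big\}.$$

It can equal $-\infty$, so we truncate it as VZH do. Write $x_-=\max(-x,0)$, fix $M>0$, and put

$$B_n(\xi)=\Big\{\min_{|v|=1}\sum_{i=1}^n\{v^\top G(X_i,\xi)\}_-^2>M\Big\},\qquad lr_e(\xi)=\begin{cases}lr(\xi)&\text{on }B_n(\xi),\\ \log D_n&\text{otherwise.}\end{cases}$$

For $r=1$ this is definition (6) of VZH. We assume that $0<D_n<1$, that $n^{d/2}D_n\to0$, and that $\log(1/D_n)$ grows at most polynomially. This covers their choice $D_n=e^{-c_0n}$. For a prior density $\pi$, extended by zero outside $\Theta$, let

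$$K_n(\theta,\pi)=E_\theta\Big[lr_e(\theta)-\log\int\pi(\xi)e^{lr_e(\xi)}d\xi\Big],\qquad I_n(\pi)=\int\pi(\theta)K_n(\theta,\pi)\,d\theta. \tag{1}$$

The expression in brackets is $\log\{\pi_e(\theta\mid X)/\pi(\theta)\}$, where $\pi_e$ is the EL-based posterior density.

For $d=r=1$, Proposition 1 of VZH states that

$$I_n(\pi)=\frac12\log\frac n{2\pi e}+\int\pi(\theta)\log\frac1{\pi(\theta)\sigma(\theta)}d\theta+o(1),\qquad \sigma^2(\theta)=\frac{E_\theta G(X_1,\theta)^2}{\{E_\theta G'(X_1,\theta)\}^2}. \tag{2}$$

It assumes that $G$ is strictly monotone in the parameter and has a moment of order greater than eight. It also requires two derivatives of $G$ dominated by a function with four moments, and a twice continuously differentiable prior.

To state our conditions, let $\psi(y)=\min(|y|^2,|y|)$ and $m(\xi)=E_\theta G(X_1,\xi)$. In this section let $V(Y)=E_\theta|Y|^2$. At a given $\theta$, we require positive constants $c,C,\delta$, a nondecreasing function $\omega$ with $\omega(0+)=0$, and a function $F$ with $V\{F(X_1)\}\le C$, such that the following hold.

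**(C1)** $E_\theta\psi\{v^\top G(X_1,\theta)\}\ge c$ for every unit vector $v$.

**(C2)** If $|\xi-\theta|\le\delta$, then $|G(x,\xi)|\le F(x)$ and $V\{G(X_1,\xi)-G(X_1,\theta)\}\le\omega(|\xi-\theta|)$.

**(C3)** The function $m$ has a derivative $\Gamma$ of rank $d$ at $\theta$, and $|m(\xi)|\le C|\xi-\theta|$ for $|\xi-\theta|\le\delta$.

**(C4)** For every $\xi\in\Theta$ there are $v\in\mathbb R^r$ and a function $g$ such that
$$g(x)\le v^\top G(x,\xi),\qquad |g(x)|\le F(x),\qquad E_\theta g(X_1)\ge c\min(|\xi-\theta|,1).$$

The conditions hold *uniformly* on a set if $c,C,\delta,\omega$ can be chosen independently of $\theta$ in that set.

At a single $\theta$, (C1) says that $\Sigma=E_\theta\{G(X_1,\theta)G(X_1,\theta)^\top\}$ is nonsingular. Condition (C4) is an identification condition, and it holds in each of the following cases.

1. Suppose $|G(x,\xi)|\le F(x)$ and $|m(\xi)|\ge c\min(|\xi-\theta|,1)$ for all $\xi$. Take $v=m(\xi)/|m(\xi)|$ and $g=v^\top G(\cdot,\xi)$.
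2. Suppose $d=r=1$, $G$ is monotone in $\xi$ in the same direction for all $x$, and (C2) and (C3) hold. Take $v=\pm1$ and $g=vG(\cdot,\xi')$, where $\xi'$ is the projection of $\xi$ onto a small interval about $\theta$.
3. Suppose $G(x,\xi)=x-\xi$ and $F(x)=|x-\theta|+1$. Take $v=(\theta-\xi)/|\theta-\xi|$ and $g(x)=v^\top(x-\theta)+\min(|\xi-\theta|,1)$.

By case 2, the hypotheses of VZH, imposed near $\theta$ and with $\sigma(\theta)>0$, imply (C1)–(C4).

Call $\theta$ a *regular point* of $\pi$ if it is a Lebesgue point with $\pi(\theta)>0$. This includes almost every point of $\{\pi>0\}$, and every continuity point in that set. For the integrated expansion we assume only that

$$\int\pi(\theta)\log\big[\{1+\pi(\theta)\}(1+|\theta|)\big]d\theta<\infty. \tag{3}$$

*Proposition 1.* Let $J(\theta)=\Gamma^\top\Sigma^{-1}\Gamma$.

(a) If (C1)–(C4) hold at a regular point $\theta$ of $\pi$, then
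$$K_n(\theta,\pi)=\frac d2\log\frac n{2\pi e}+\log\frac{\{\det J(\theta)\}^{1/2}}{\pi(\theta)}+o(1).$$

(b) If they hold uniformly on $\{\pi>0\}$ and $\pi$ satisfies (3), then
$$I_n(\pi)=\frac d2\log\frac n{2\pi e}+\int\pi(\theta)\log\frac{\{\det J(\theta)\}^{1/2}}{\pi(\theta)}d\theta+o(1).$$

*Corollary 1.* Let $\Theta$ be bounded, and let (C1)–(C4) hold uniformly on $\Theta$. Put $\pi_{EL}\propto(\det J)^{1/2}$. For every $\pi$ satisfying (3),

$$I_n(\pi_{EL})-I_n(\pi)\to\int\pi(\theta)\log\frac{\pi(\theta)}{\pi_{EL}(\theta)}d\theta. \tag{4}$$

The limit is positive unless $\pi=\pi_{EL}$ almost everywhere.

*Remark 1.* VZH argue at a fixed $\theta$ and state no uniformity assumption. Some such assumption is needed for (2). For a Bernoulli mean, with the uniform prior on $(0,1)$ and $D_n=e^{-c_0n}$, all their pointwise conditions hold and the integral in (2) is finite. Nevertheless $I_n(\pi)\to-\infty$, as we show at the end of Appendix A.

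## 3 Estimating Functions with Infinite Variance

We now replace $\sqrt n$ by a general norming function, and (C1) by the following condition.

**(C1\*)** There is a continuous, strictly increasing function $a=a_\theta$ on $[1,\infty)$, with $a(1)=1$, such that
$$a(n)^{-1}\sum_{i=1}^nG(X_i,\theta)\Rightarrow S,$$
where $S$ is centered, is stable with index $\alpha\in(1,2]$, and is not concentrated on a hyperplane. Moreover, for some $\gamma\in(0,1)$, all $t'\ge t\ge1$ and all unit vectors $v$,
$$a(t')\le C(t'/t)^\gamma a(t),\qquad tE_\theta\psi\{v^\top G(X_1,\theta)/a(t)\}\ge c.$$

We keep (C2)–(C4), but from now on

$$V(Y)=\sup_{t\ge1}tE_\theta\psi\{Y/a(t)\}.$$

Uniformity now includes $\gamma$. The function $a$ and the index $\alpha$ may depend on $\theta$.

At a single $\theta$, (C1\*) says only that $G(X_1,\theta)$ lies in the domain of attraction of $S$. Indeed, the norming constants are then regularly varying with index $1/\alpha$. The two inequalities and the bound $V\{G(X_1,\theta)\}<\infty$ follow from Potter's bounds, Karamata's theorem, and the convergence of truncated second moments (Bingham, Goldie, and Teugels 1987).

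For $a(t)=\sqrt t$, the quantity $tE_\theta\psi(Y/\sqrt t)$ increases to $E_\theta|Y|^2$. Thus Section 2 is a special case.

Let $\phi(x)=x-\log(1+x)$ for $x>-1$, and $\phi(x)=\infty$ otherwise. We define a convex function $\Phi$ as follows.

- If $\alpha=2$, let $\Sigma$ be the covariance matrix of $S$, and put $\Phi(\lambda)=\lambda^\top\Sigma\lambda/2$.
- If $\alpha<2$, let $\{\zeta_j\}$ be a Poisson process whose intensity is the Lévy measure $\nu$ of $S$, and put
$$S=\lim_{\epsilon\downarrow0}\Big\{\sum_{|\zeta_j|>\epsilon}\zeta_j-\int_{|y|>\epsilon}y\,\nu(dy)\Big\},\qquad \Phi(\lambda)=\sum_j\phi(\lambda^\top\zeta_j).$$

In both cases set

$$L(s)=\sup_\lambda\{\lambda^\top s-\Phi(\lambda)\},\qquad \kappa(\theta)=-EL(S)-E\log\int_{\mathbb R^d}e^{-L(S+\Gamma u)}du. \tag{5}$$

*Proposition 2.* (a) If (C1\*) and (C2)–(C4) hold at a regular point $\theta$ of $\pi$, then both expectations in (5) are finite, and
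$$K_n(\theta,\pi)=d\log\frac n{a_\theta(n)}+\kappa(\theta)-\log\pi(\theta)+o(1).$$

(b) If the conditions hold uniformly on $\{\pi>0\}$ and $\pi$ satisfies (3), then $\kappa$ is bounded on that set, and
$$I_n(\pi)=\int\pi(\theta)\Big\{d\log\frac n{a_\theta(n)}+\kappa(\theta)-\log\pi(\theta)\Big\}d\theta+o(1).$$

(c) If $\alpha=2$, then $\kappa(\theta)=\frac12\log\det(\Gamma^\top\Sigma^{-1}\Gamma)-\frac d2\log(2\pi e)$.

The leading term in (a) is asymptotic to $d(1-1/\alpha)\log n$. The constant term determines the prior.

*Corollary 2.* (a) Let $\Theta$ be bounded. Suppose the conditions of Proposition 2 hold uniformly on $\Theta$, with a common function $a$. Then (4) holds with $\pi_{EL}\propto e^\kappa$.

(b) Suppose also that $d=r=1$, that $a(t)=t^{1/\alpha}$ with $1<\alpha<2$, and that, as $x\to\infty$,
$$x^\alpha P_\theta\{G(X_1,\theta)>x\}\to p(\theta)\tau(\theta)^\alpha,\qquad x^\alpha P_\theta\{G(X_1,\theta)<-x\}\to\{1-p(\theta)\}\tau(\theta)^\alpha.$$
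Then
$$\pi_{EL}(\theta)\propto\frac{|\Gamma(\theta)|}{\tau(\theta)}\,e^{-H(\alpha,p(\theta))}.$$
Here $H(\alpha,p)=EL(S)+E\log\int e^{-L(s)}ds$, computed with $\tau=1$. It satisfies $H(\alpha,p)=H(\alpha,1-p)$. For each $p\ne1/2$, the difference $H(\alpha,p)-H(\alpha,1/2)$ tends to $\infty$ as $\alpha\downarrow1$.

The factor $|\Gamma|/\tau$ corresponds to $1/\sigma$ in (2). The factor $e^{-H}$ has no counterpart there. For $\alpha$ near one, it strongly downweights parameter values at which the tails are unbalanced.

The next result shows that the variance condition is sharp, without any regularity assumption on the tails.

*Proposition 3.* Let $G(x,\xi)=x-\xi$ on $\mathbb R^d$. Let $P_\theta$ be any law with mean $\theta$ that is not concentrated on a hyperplane, and let $\pi$ be continuous and positive at $\theta$. Then $K_n(\theta,\pi)-\frac d2\log n$ has a finite limit if $E_\theta|X_1|^2<\infty$. Otherwise it tends to $-\infty$.

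## 4 Examples

*Instrumental quantile regression.* Observe $(Y,R,Z)$, and take $G=Z\{\beta-I(Y\le R^\top\xi)\}$, with $R\in\mathbb R^d$ and $Z\in\mathbb R^r$. Given $(R,Z)$, suppose $Y-R^\top\theta$ has $\beta$-quantile zero and a uniformly bounded continuous density $f(\cdot\mid R,Z)$. Assume $E_\theta(|Z|^2+|Z||R|)<\infty$. Dominated convergence gives (C2) with $F=|Z|$, and

$$\Gamma=-E_\theta\{f(0\mid R,Z)ZR^\top\},\qquad \Sigma=\beta(1-\beta)E_\theta(ZZ^\top).$$

Suppose these matrices have full rank, and $m$ is bounded away from zero outside every neighborhood of $\theta$. Then Proposition 1(a) applies, although $G$ is discontinuous and $r$ may exceed $d$.

*A mean.* Let $X_1=\theta+\tau(\theta)\varepsilon$, where $E\varepsilon=0$ and $\tau$ is bounded away from zero and infinity. Take $G(x,\xi)=x-\xi$. For each error law below the conditions hold uniformly, and under (3),

$$I_n(\pi)=c_n+\int\pi(\theta)\log\frac1{\pi(\theta)\tau(\theta)}d\theta+o(1).$$

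| Law of $\varepsilon$ | $c_n$ |
|---|---|
| Variance one | $\frac12\log\{n/(2\pi e)\}$ |
| Student's $t$ with two degrees of freedom | $\frac12\log\{n/(2\pi e\log n)\}$ |
| $x^\alpha P(\varepsilon>x)\to p$, $x^\alpha P(\varepsilon<-x)\to1-p$, $1<\alpha<2$ | $(1-1/\alpha)\log n-H(\alpha,p)$ |

In the second row $E\{\varepsilon^2;|\varepsilon|\le x\}\sim2\log x$, so $a(n)^2\sim n\log n$. That law has every moment of order below two. Hence the moment order in Proposition 1(b) cannot be lowered either.

## 5 Conclusion

The expansion behind the EL prior requires two moments, and no smoothness of the estimating function or of the prior. Beyond finite variance it persists in a different form, with the Gaussian limit replaced by (5) when $\alpha<2$. We have used one scalar norming for all components of $G$, so components with different tail indices are not covered. We give no rate for the remainder and no closed form for $H$. The optimality in (4) is a comparison with each fixed prior.

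## Appendix A. Proofs

We prove Proposition 2 first. As in VZH, the two terms of (1) are handled in separate stages. We bound both stages using estimates at one value of $\xi$ at a time, so no uniform approximation of the EL is needed.

Unless stated otherwise, (C1\*) and (C2)–(C4) hold at $\theta$, and $P,E$ refer to $P_\theta$. Write

$$a_n=a(n),\qquad b_n=n/a_n,\qquad F_i=F(X_i),\qquad \ell=-lr_e\ge0.$$

The positive constants $c',C'$ may change from line to line. They depend only on $c,C,\delta,\omega,\gamma,d,r,M,(D_n)$ and on quantities fixed in the statement at hand. The same is true of the meaning of "large $n$". In particular, they do not depend on $\pi$.

We have $\psi(y+y')\le4\psi(y)+4\psi(y')$, and $\psi(y/s)\ge\psi(y)/s^2$ for $s\ge1$. Hence $C\ge tE\psi\{F_1/a(t)\}\ge ct/a(t)^2$, and so

$$c'\sqrt t\le a(t)\le Ct^\gamma,\qquad n^{1-\gamma}/C\le b_n\le C'\sqrt n. \tag{A.1}$$

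Given $T\ge1$, choose $t'$ with $a(t')=Ta(t)$. Then $t/t'\le(C/T)^{1/\gamma}$, and therefore

$$tE\{F_1/a(t);\,F_1>Ta(t)\}\le tT\,E\psi\{F_1/a(t')\}\le C'T^{1-1/\gamma}. \tag{A.2}$$

On $B_n(\xi)$, the origin is interior to the convex hull of the $G(X_i,\xi)$. The standard dual representation (Owen 2001, Chapter 3) then gives

$$\ell(\xi)=\max_\lambda\sum_i\log\{1+\lambda^\top G(X_i,\xi)\},\qquad |\lambda|\le(n/M)^{1/2}\ \text{ for every feasible }\lambda. \tag{A.3}$$

Here $\lambda$ is feasible if all arguments of the logarithms are positive. The bound holds because, for each unit $v$, some $i$ satisfies $v^\top G(X_i,\xi)<-(M/n)^{1/2}$.

### First stage: moments of the log EL ratio

*Lemma A1.* Let $U_i\in\mathbb R^r$ be independent and identically distributed, with $|U_i|\le T$ and $E(v^\top U_1)_-\ge2\eta>0$ for all unit $v$. Outside an event of probability at most $C'e^{-c'n}$, we have $n^{-1}\sum_i(v^\top U_i)_-\ge\eta$ for all unit $v$.

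*Proof.* The average is $T$-Lipschitz in $v$. Apply Hoeffding's inequality, with deviation $\eta/2$, on a finite net of mesh $\eta/(2T)$. ∎

*Lemma A2.* Fix $N>0$ and $q\ge1$. For large $n$ and all $\xi\in\Theta$ with $|\xi-\theta|\le N/b_n$,
$$P\{B_n^c(\xi)\}\le C'e^{-c'n},\qquad E\ell(\xi)^q\le C'.$$

*Proof.* Put $G_i=G(X_i,\xi)$. For large $n$, (C1\*) and (C2) give

$$tE\psi\{v^\top G_1/a(t)\}\ge c/4-\omega(N/b_n)\ge c/8$$

for all $t\ge1$ and unit $v$. Fix $T\ge1$ such that the bound in (A.2) is at most $c/100$. Then

$$tE\big[\{v^\top G_1/a(t)\}^2;\,F_1\le Ta(t)\big]\ge c/10. \tag{A.4}$$

Taking $t=1$ also gives $E|v^\top G_1|\ge c/8$, while $|EG_1|\le c/100$ for large $n$ by (C3). Thus $E\{(v^\top G_1)_-;F_1\le T\}\ge c/25$. Apply Lemma A1 to $G_iI(F_i\le T)$. Off its exceptional event, the Cauchy-Schwarz inequality gives $\sum_i(v^\top G_i)_-^2\ge n(c/50)^2>M$ for all unit $v$. This proves the first assertion.

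Let $y_i=G_i/a_n$ and $z_i=F_i/a_n$. Let $f(\lambda)=\sum_i\log(1+\lambda^\top y_i)$, with the value $-\infty$ when $\lambda$ is infeasible, and put

$$Y=\Big|\sum_{z_i\le1}y_i\Big|+\sum_{z_i>1}(1+\log z_i).$$

For $z\ge1$ we have $\log(1+|\lambda|z)\le|\lambda|+\log z$. Therefore

$$f(\lambda)\le(1+|\lambda|)Y-\sum_{z_i\le1}\phi(\lambda^\top y_i). \tag{A.5}$$

All moments of $Y$ are bounded. Indeed, the exponential of its second sum has expectation at most $\{1+eE\psi(z_1)\}^n\le e^{eC}$. For the first sum, let $x_i$ be one coordinate of $y_iI(z_i\le1)$. Then

$$|x_i|\le1,\qquad nEx_1^2\le C,\qquad n|Ex_1|\le b_n|m(\xi)|+C\le C'.$$

Since $e^{\pm x}\le1\pm x+x^2$ for $|x|\le1$, we obtain $E\exp(\pm\sum_ix_i)\le C'$.

Next fix $\rho\in[T,a_n]$, and choose $t\in[1,n]$ with $a(t)=a_n/\rho$. Then $n/t\ge(\rho/C)^{1/\gamma}$. Define

$$\Omega=\sum_iG_iG_i^\top a(t)^{-2}I\{F_i\le Ta(t)\}.$$

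Its summands have norm at most $T^2$, and (A.4) gives $\mu:=\lambda_{\min}(E\Omega)\ge c'\rho^{1/\gamma}$. The matrix Chernoff inequality for independent positive semidefinite summands (Tropp 2012, Theorem 1.1) yields

$$P\{\lambda_{\min}(\Omega)\le\mu/2\}\le re^{-\mu/(8T^2)}.$$

Let $\lambda=\rho v$ with $|v|=1$. If $F_i\le Ta(t)$, then $z_i\le1$, and $\lambda^\top y_i=v^\top G_i/a(t)$ lies in $[-T,T]$. On this interval $\phi(x)\ge x^2/(2+2T)$. By (A.5), outside an event of probability at most $r\exp(-c'\rho^{1/\gamma})$,

$$\sup_{|\lambda|=\rho}f(\lambda)\le2\rho Y-c'\rho^{1/\gamma}.$$

On $B_n(\xi)$, let $\hat\lambda$ maximize $f$. If $|\hat\lambda|\ge\rho$, concavity and $f(0)=0$ show that the last supremum is nonnegative. Since $\gamma<1$, it follows that, for every fixed $k$,

$$P\{B_n(\xi),\,|\hat\lambda|\ge\rho\}\le re^{-c'\rho^{1/\gamma}}+P(Y\ge c'\rho^{1/\gamma-1})\le C'\rho^{-k},\qquad T\le\rho\le a_n.$$

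By (A.1) and (A.3), we always have $|\hat\lambda|\le C'a_n^2$ on $B_n(\xi)$. The bound at $\rho=a_n$ therefore extends the estimate to all $\rho\ge T$, with $k/2$ in place of $k$. So all moments of $|\hat\lambda|I\{B_n(\xi)\}$ are bounded. Finally, (A.5) gives

$$\ell(\xi)\le(1+|\hat\lambda|)Y\,I\{B_n(\xi)\}+\log(1/D_n)I\{B_n^c(\xi)\}.$$

The second assertion follows from the Cauchy-Schwarz inequality and the first assertion. ∎

The weak limit is obtained by separating large and small observations, as is customary for stable limits (see LePage, Woodroofe, and Zinn 1981), and then using convex duality.

*Lemma A3.* Almost surely, $L$ is finite everywhere and
$$W:=\int_{\mathbb R^d}e^{-L(S+\Gamma u)}du\in(0,\infty).$$
The finite-dimensional distributions of $u\mapsto\ell(\theta+u/b_n)$ converge to those of $u\mapsto L(S+\Gamma u)$.

*Proof.* The first statement is clear for $\alpha=2$, so let $\alpha<2$. In polar coordinates $\nu$ is the product of $\rho^{-1-\alpha}d\rho$ and a finite spectral measure. The support of the spectral measure contains a basis of $\mathbb R^r$. Take small neighborhoods $N_1,\dots,N_r$ of these basis vectors. There is $\eta>0$ such that every unit $v$ satisfies $|v^\top e|\ge\eta$ throughout one of them. Since $\phi(x)\ge\phi(|x|)$,

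$$\inf_{|v|=1}\frac{\Phi(\rho v)}\rho\ge\min_k\sum_{j:\,\zeta_j/|\zeta_j|\in N_k}\frac{\phi(\rho\eta|\zeta_j|)}\rho.$$

As $\rho\to\infty$, each sum increases to $\eta\sum|\zeta_j|$, taken over the same indices. This is almost surely infinite because $\alpha>1$. Hence $L$ is finite. Also $\sum_j|\zeta_j|^2<\infty$, so $\Phi$ is bounded near zero and $L$ grows at least linearly. As $\Gamma$ has rank $d$, we get $0<W<\infty$.

Now put

$$y_i^u=G(X_i,\theta+u/b_n)/a_n,\qquad y_i=y_i^0,\qquad \Delta_i=y_i^u-y_i.$$

By (C2), $nE\psi(\Delta_1)\to0$. Splitting at $|\Delta_i|=1$ shows that $\sum_i|\Delta_i|^2$ and $\sum_i(\Delta_i-E\Delta_i)$ tend to zero in probability. By (C3), $nE\Delta_1\to\Gamma u$. With

$$S_n^u=\sum_iy_i^u,\qquad \Phi_n^u(\lambda)=\sum_i\phi(\lambda^\top y_i^u),$$

we thus have $S_n^u-S_n^0\to\Gamma u$ in probability. We claim that

$$\big(S_n^u,\Phi_n^u(\lambda)\big)\Rightarrow\big(S+\Gamma u,\Phi(\lambda)\big) \tag{A.6}$$

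jointly for finitely many $u$ and $\lambda$, the second coordinate taking values in $[0,\infty]$.

Set $\nu=0$ if $\alpha=2$, and $\Sigma=0$ if $\alpha<2$. We use the classical convergence criterion for triangular arrays (Kallenberg 2002, Chapter 15). It gives $nP(y_1\in A)\to\nu(A)$ for $\nu$-continuity sets $A$ bounded away from zero, and

$$nE(y_1y_1^\top;|y_1|\le\epsilon)\to\Sigma+\int_{|y|\le\epsilon}yy^\top\nu(dy).$$

Call a quantity negligible if it tends to zero in probability as $n\to\infty$ and then $\epsilon\downarrow0$. The entries of $\sum_{|y_i|\le\epsilon}y_iy_i^\top$ have variance at most $C\epsilon^2$. This matrix therefore differs negligibly from $\Sigma$. Since $\phi(x)=x^2/2+O(|x|^3)$ and $\sum_i|\Delta_i|^2\to0$, the difference

$$\sum_{|y_i|\le\epsilon}\phi(\lambda^\top y_i^u)-\lambda^\top\Sigma\lambda/2$$

is negligible as well. If $\alpha=2$, then $\max_i|y_i|\to0$ in probability, and (A.6) follows.

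If $\alpha<2$, the centered sum of the $y_iI(|y_i|\le\epsilon)$ is negligible, by its variance. By the Poisson limit theorem, the points $y_i$ with $|y_i|>\epsilon$ converge in law to the points $\zeta_j$ with $|\zeta_j|>\epsilon$. By (A.2),

$$nE(y_1;|y_1|>\epsilon)\to\int_{|y|>\epsilon}y\,\nu(dy).$$

Moreover, $\phi:\mathbb R\to[0,\infty]$ is continuous and $\max_i|\Delta_i|\to0$ in probability. So the parts of $S_n^0$ and $\Phi_n^u(\lambda)$ coming from $|y_i|>\epsilon$, the former centered, converge jointly to the corresponding truncations of $S$ and $\Phi(\lambda)$. Letting $\epsilon\downarrow0$ proves (A.6).

It remains to pass to the supremum over $\lambda$. Consider lower semicontinuous convex functions $\mathbb R^r\to[0,\infty]$ that are finite near zero, with the topology of pointwise convergence on $\mathbb Q^r$. We use three facts from Rockafellar and Wets (1998, Theorems 7.17 and 11.34):

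- in this class, such convergence implies epi-convergence;
- epi-convergence is preserved by convex conjugation;
- epi-convergence of convex functions to a finite convex limit is locally uniform.

Consequently $(s,\Phi)\mapsto\sup_\lambda\{\lambda^\top s-\Phi(\lambda)\}$ is continuous wherever the conjugate of $\Phi$ is finite on all of $\mathbb R^r$. By (A.3) and Lemma A2, with probability tending to one,

$$\ell(\theta+u/b_n)=\sup_\lambda\{\lambda^\top S_n^u-\Phi_n^u(\lambda)\}.$$

The continuous mapping theorem completes the proof. ∎

### Second stage: the marginal EL

Let

$$W_n=b_n^d\int\pi(\xi)e^{-\ell(\xi)}d\xi,$$

and let $W_{n,N}$ be the contribution from $|\xi-\theta|>N/b_n$. Let $\pi^*(\theta)$ be the supremum of the averages of $\pi$ over balls centered at $\theta$. Let $\pi_*(\theta)$ be the infimum of its averages over dyadic cubes of side at most one that contain $\theta$. At a regular point, $\pi^*(\theta)<\infty$ and $\pi_*(\theta)>0$.

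*Lemma A4.* If $\pi^*(\theta)<\infty$, then

$$P\big[W_n>x\{1+\pi^*(\theta)\}\big]\le C'x^{-1/(d+1)},\qquad x\ge1. \tag{A.7}$$

Also, $\lim_{N\to\infty}\limsup_nP(W_{n,N}>\eta)=0$ for every $\eta>0$.

*Proof.* For $t\ge1$, let $A_t=\{\max_iF_i\le ta_n\}$. Then $P(A_t^c)\le nE\psi(F_1/a_n)/t\le C/t$.

Fix $\xi$, take $v$ and $g$ from (C4), and put $s=1/(2ta_n)$. On $A_t\cap B_n(\xi)$, the vector $sv$ is feasible in (A.3). Hence $e^{-\ell(\xi)}\le\prod_i\{1+sg(X_i)\}^{-1}$ on this event. We have the pointwise inequality

$$\frac{I(F\le ta_n)}{1+sg}\le1-sg+2\psi(sF),$$

where the left side is zero if $F>ta_n$. When $sF\le1/2$, it follows from $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. When $sF>1/2$, it follows from $sg\le sF\le2\psi(sF)$. Since $nE\psi(sF_1)\le C$, independence gives

$$E\{e^{-\ell(\xi)};A_t\}\le D_n+e^{2C}\exp\Big\{-\frac{cb_n\min(|\xi-\theta|,1)}{2t}\Big\}.$$

For a nonnegative, radially nonincreasing function $k$, the layer-cake formula gives $\int k(\xi-\theta)\pi(\xi)d\xi\le\pi^*(\theta)\int k$. Therefore

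$$E(W_{n,N};A_t)\le b_n^dD_n+C'b_n^de^{-c'b_n/t}+C'\pi^*(\theta)\int e^{-c'\max(|u|,N)/t}du.$$

Note that $b_n^dD_n\to0$ by (A.1). Letting $n$, $N$ and $t$ tend to infinity, in that order, proves the second assertion.

For $N=0$, the right side is at most $C't^d\{1+\pi^*(\theta)\}$. The probability in (A.7) is thus at most $C't^d/x+C/t$. Choose $t=x^{1/(d+1)}$. ∎

The second half of the next lemma adapts an argument of Chung (1961).

*Lemma A5.* Under (3), the function $\log(1+\pi^*)+\log_+(1/\pi_*)$ is integrable with respect to $\pi$.

*Proof.* The Hardy-Littlewood inequality (Stein 1970, Chapter I) bounds the volume of $\{\pi^*>x\}$ by $C'/x$. Hence $\int_{\pi^*>1}(\pi^*)^{1/2}<\infty$. On this set, Young's inequality gives

$$\tfrac12\pi\log\pi^*\le\pi\log(1+\pi)+(\pi^*)^{1/2}.$$

This deals with the first term.

Let $Q$ be a unit dyadic cube, with prior mass $p_Q$. The set $Q\cap\{\pi_*<x\}$ is a disjoint union of maximal dyadic subcubes on which the average of $\pi$ is below $x$. Its prior mass is therefore at most $\min(p_Q,x)$. Consequently,

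$$\int_Q\pi\log_+(1/\pi_*)\le\int_0^\infty\min(p_Q,e^{-s})ds=p_Q\{1+\log(1/p_Q)\}.$$

The sum over $Q$ is finite. To see this, apply Gibbs' inequality with weights proportional to $(1+|z_Q|)^{-d-1}$, where $z_Q$ is the center of $Q$, and use (3). ∎

### Proofs of the main results

*Proof of Proposition 2.* By definition,

$$K_n(\theta,\pi)=d\log b_n-E\ell(\theta)-E\log W_n. \tag{A.8}$$

Lemmas A2 and A3 give $E\ell(\theta)\to EL(S)<\infty$.

Fix $N$. The variables $\int_{|u|\le N}e^{-\ell(\theta+u/b_n)}du$ are uniformly bounded. By Fubini's theorem, Lemma A3 and bounded convergence, their moments converge to those of $\int_{|u|\le N}e^{-L(S+\Gamma u)}du$. They therefore converge in law. Since $\theta$ is a Lebesgue point,

$$\Big|W_n-W_{n,N}-\pi(\theta)\int_{|u|\le N}e^{-\ell(\theta+u/b_n)}du\Big|\le\int_{|u|\le N}|\pi(\theta+u/b_n)-\pi(\theta)|du\to0.$$

Together with Lemma A4, this gives $W_n\Rightarrow\pi(\theta)W$.

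The positive part of $\log W_n$ is uniformly integrable by (A.7). For the negative part, let $Q_n$ be the dyadic cube containing $\theta$ whose side lies in $(1/(2b_n),1/b_n]$. Let $\bar\pi_n$ be the average of $\pi$ over $Q_n$. Jensen's inequality gives

$$-\log W_n\le d\log2-\log\bar\pi_n+\frac{\int_{Q_n}\ell(\xi)\pi(\xi)d\xi}{\int_{Q_n}\pi(\xi)d\xi}. \tag{A.9}$$

For large $n$ we have $\bar\pi_n\ge\pi_*(\theta)$. The last ratio has a bounded second moment, by Jensen's inequality and Lemma A2 with $N=\sqrt d$. Thus $\log W_n$ is uniformly integrable, and

$$E\log W_n\to\log\pi(\theta)+E\log W,$$

with a finite limit. This proves (a).

Under uniform conditions, (A.7)–(A.9) and Lemma A2 give

$$|K_n(\theta,\pi)-d\log b_n|\le C'+\log\{1+\pi^*(\theta)\}+\log_+\{1/\pi_*(\theta)\}$$

at every regular point, for all $n$ beyond a threshold that does not depend on $\theta$. Lemma A5 and dominated convergence prove the expansion in (b).

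To bound $\kappa(\theta)$, use the uniform prior on a ball in $\Theta$ centered at $\theta$ and of volume at most one. Then $\pi^*(\theta)=\pi(\theta)\ge1$ and $\bar\pi_n\to\pi(\theta)$. Letting $n\to\infty$ in (A.7) and (A.9) gives $|E\log W|\le C'$. Lemma A2 gives $0\le EL(S)\le C'$.

For (c), we have $L(s)=s^\top\Sigma^{-1}s/2$, so $EL(S)=r/2$. Completing the square gives

$$W=(2\pi)^{d/2}\det(\Gamma^\top\Sigma^{-1}\Gamma)^{-1/2}e^{-\chi/2},$$

where $\chi=2\min_uL(S+\Gamma u)$ has the $\chi^2_{r-d}$ law. Substituting in (5) proves (c). ∎

*Proof of Proposition 1.* Take $a(t)=\sqrt t$ in Proposition 2. Condition (C1\*) follows from (C1) and the central limit theorem. ∎

*Proof of Corollaries 1 and 2.* Since $\kappa$ and $\Theta$ are bounded, $\pi_{EL}=e^\kappa/\int_\Theta e^\kappa$ satisfies (3). Also,

$$\int\pi(\kappa-\log\pi)=\log\int_\Theta e^\kappa-\int\pi\log(\pi/\pi_{EL}).$$

This proves Corollary 1 and Corollary 2(a).

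For Corollary 2(b), multiplying the Poisson points by $\tau$ replaces $S$ by $\tau S$ and $L(s)$ by $L(s/\tau)$. Hence $\kappa=\log(|\Gamma|/\tau)-H(\alpha,p)$. Reflecting the points interchanges $p$ and $1-p$.

For the last assertion, take $\tau=1$ and $1<\alpha\le3/2$. Let $S_0$ be the compensated sum of the points in $[-1,1]$, and put

$$R_0^2=\sum_{|\zeta_j|\le1}\zeta_j^2,\qquad R^2=\sum_j\zeta_j^2,\qquad Y=|S_0|+\sum_{|\zeta_j|>1}(1+\log|\zeta_j|).$$

The second moments of $R_0$ and $Y$ are bounded uniformly in $\alpha$ and $p$. Furthermore, $\log(1+R)\le R_0+Y$.

Choosing $|\lambda|=1/(2R)$ gives $L(s)\ge|s|/(2R)-1/4$. Keeping only the point of largest modulus $\zeta^*$ gives

$$L(s)\le\sup_{x\ge0}\{x/2-\phi(x)\}<1\qquad\text{for }|s|\le\zeta^*/2.$$

Thus $\zeta^*/e\le\int e^{-L}\le4e^{1/4}R$. Since $P(\zeta^*\le x)=\exp(-x^{-\alpha})$, the term $E\log\int e^{-L}$ is uniformly bounded.

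Now

$$S=S_0+\sum_{|\zeta_j|>1}\zeta_j-\frac{(2p-1)\alpha}{\alpha-1}.$$

The first two terms and $R$ are tight as $\alpha\downarrow1$. If $p\ne1/2$, it follows that $L(S)\to\infty$ in probability, and so $EL(S)\to\infty$.

If $p=1/2$, the last term vanishes. As in (A.5), $L(S)\le(1+\Lambda)Y$, where $\Lambda=\sup\{|\lambda|:\Phi(\lambda)<\infty\}$. The event $\Lambda>x$ requires one of the half-lines $[1/x,\infty)$ and $(-\infty,-1/x]$ to contain no point. Hence $P(\Lambda>x)\le2\exp(-x^\alpha/2)$, and $EL(S)$ stays bounded. ∎

*Proof of Proposition 3.* The finite variance case follows from Proposition 1(a). Suppose $E|X_1|^2=\infty$. In this proof, constants may depend on $P_\theta$ and $\pi$.

The function $v\mapsto E\{v^\top(X_1-\theta)\}_-$ is positive and continuous on the unit sphere. By truncation and Lemma A1, there are $\delta>0$ and events $A_n$, with $P(A_n^c)\le C'e^{-c'n}$, on which

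$$n^{-1}\sum_i\{v^\top(X_i-\theta)\}_-\ge2\delta\qquad\text{for all unit }v.$$

Decrease $\delta$ so that $\pi\ge c'$ on the ball $U=\{|\xi-\theta|\le\delta\}\subset\Theta$. For large $n$, the event $A_n$ implies $B_n(\xi)$ for all $\xi\in U$.

Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance matrix, with divisor $n$. On $A_n$ we have $\lambda_{\min}(\hat\Sigma)\ge4\delta^2$. Indeed, choose the sign of $v$ so that $v^\top(\bar X-\theta)\ge0$, and use $|v^\top(X_i-\bar X)|\ge\{v^\top(X_i-\theta)\}_-$.

Work on $A_n$. For $|x|\le1$, put

$$\eta_i=\frac{x^\top\hat\Sigma^{-1/2}(X_i-\bar X)}{2\sqrt n}.$$

Then $\sum_i\eta_i=0$ and $\sum_i\eta_i^2\le1/4$. The weights $(1+\eta_i)/n$ show that $lr\ge-1/4$ on the ellipsoid

$$\mathcal E=\{\bar X+\hat\Sigma^{1/2}x/(2\sqrt n):|x|\le1\}.$$

These weights are at most $3/(2n)$. Hence $\mathcal E$ lies within distance $3\Lambda_n/2$ of $\theta$, where $\Lambda_n=n^{-1}\sum_i|X_i-\theta|\ge2\delta$.

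With $s=\delta/(2\Lambda_n)$, the set $\theta+s(\mathcal E-\theta)$ is contained in $U$. The function $lr$ is concave, because the constraints are linear in the weights and in $\xi$. So $lr\ge lr(\theta)-1/4$ on this set. Integrating over it gives

$$lr_e(\theta)-\log\int\pi e^{lr_e}\le C'+\frac d2\log n+d\log\Lambda_n-\frac12\log\det\hat\Sigma.$$

On $A_n^c$, the left side is at most $C'+\sup_U\ell$. By (A.3),

$$\sup_U\ell\le\log(1/D_n)+\sum_i\log\{1+(n/M)^{1/2}(|X_i-\theta|+\delta)\}.$$

The second moment of this bound grows at most polynomially. By the Cauchy-Schwarz inequality, $A_n^c$ contributes at most $o(1)$ to $K_n$. Since $\log\Lambda_n\le\Lambda_n$ and $E\Lambda_n$ is constant,

$$K_n(\theta,\pi)-\frac d2\log n\le C'-\frac12E(\log\det\hat\Sigma;A_n).$$

The strong law gives $\operatorname{tr}\hat\Sigma\to\infty$, while the eigenvalues are bounded below on $A_n$. The last expectation therefore tends to infinity by Fatou's lemma. ∎

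*Proof of the claim in Remark 1.* Under the uniform prior, $k=\sum_iX_i$ is uniform on $\{0,\dots,n\}$. Thus $I_n(\pi)$ is the average over $k$ of $E\{\log\pi_e(\theta\mid k)\mid k\}$, where $\theta$ has the Beta$(k+1,n-k+1)$ law. This law has density at most $n+1$. By Gibbs' inequality, every term is at most $\log(n+1)$.

Let $h=(M/n)^{1/2}$, let $n$ be large, and suppose $4M<k\le nh/4$. By Markov's inequality, $\theta\le h$ with conditional probability at least $1/2$. For such $\theta$, the event $B_n(\theta)$ fails, because $(n-k)\theta^2\le M$.

For $\xi\in[2h,3h]$, the event $B_n(\xi)$ holds and $lr(\xi)\ge n\log(1-3h)$. Each of these terms is therefore at most $-c_0n/2+O(\sqrt n)$. Their number is of order $\sqrt n$, so $I_n(\pi)\le\log(n+1)-c'\sqrt n\to-\infty$. ∎
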